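# Frank-Wolfe Works for Every Convex Objective without Kinks: An Exact Condition and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard Frank-Wolfe algorithm, with step sizes fixed in advance, for convex objectives that may be infinite, discontinuous or non-differentiable on the boundary of the constraint set. Existing guarantees in this setting concern special objectives or modified algorithms. We show that the unmodified algorithm converges whenever the objective has no *kink*, that is, no point at which two subgradients disagree along a segment passing through it. Conversely, every kink yields a two-dimensional subproblem on which the algorithm converges to a non-optimal point. For objectives compatible with a cone, including the quantum relative entropy, we prove a rate of $O(\nu\log t/t)$, where $\nu$ is at most the dimension and no Lipschitz constant appears. For Poisson phase retrieval in $\mathbb C^p$, the normalized worst-case error is of order exactly $p/t$, whatever the number of measurements.

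## 1. Introduction

Many problems in estimation and information theory ask for the minimum of a convex function that is regular inside the constraint set and singular on its boundary. Examples include Poisson phase retrieval, quantum state tomography, optimal experimental design and relative entropy minimization. They have the form
$$
f^\star:=\min\{f(x):x\in\mathcal C\},\tag{1}
$$
where $\mathcal C$ is compact and convex.

We focus on the standard Frank-Wolfe algorithm, which minimizes the linearized objective over $\mathcal C$ and moves a predetermined fraction of the way towards the minimizer. It never evaluates $f$, so nothing visibly stops it from running into a singularity. Odor et al. [17] proved that it nevertheless converges at the rate $O(1/t)$ for Poisson phase retrieval. Their result raises two questions.

1. For which objectives does the algorithm work? The proof in [17] uses the explicit form of the Poisson likelihood. Later results for wider classes change the algorithm to force descent.
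2. What determines the rate when the curvature is unbounded? The constant in [17] contains the sixth power of the number of measurements. The best later bound [23] is quadratic in the number of photons.

We review these results in Section 4.

In this paper, we answer the first question with a necessary and sufficient condition (Theorem 5.1). It involves no modulus of continuity of the gradient and no restriction on growth near the boundary. For the second question, we show that the dimension can replace the curvature constant for a large class of objectives (Theorem 5.3). For Poisson phase retrieval we obtain matching upper and lower bounds (Theorem 6.1).

We know of no earlier characterization of the convex objectives for which the standard algorithm works, and of no earlier proof that it works for all essentially smooth functions.

## 2. Convex Objectives and Their Kinks

By passing to the affine hull, we may assume that $\mathcal C\subset\mathbb R^d$ has non-empty interior. We assume that $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semi-continuous, finite on $\operatorname{int}\mathcal C$, and equal to $+\infty$ outside $\mathcal C$. Without finiteness on $\operatorname{int}\mathcal C$, a predetermined step could leave the domain. The set $\mathcal X^\star$ of minimizers is non-empty, compact and convex. The subdifferential $\partial f(x)$ may be empty at boundary points.

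**Definition 2.1.** A point $x\in\mathcal C$ is a *kink* of $f$ if there are $h\in\mathbb R^d$ and $g,g'\in\partial f(x)$ such that
$$
x+h\in\mathcal C,\qquad x-h\in\mathcal C,\qquad \langle g,h\rangle\neq\langle g',h\rangle .
$$

An interior point is a kink exactly when $f$ is not differentiable there. On the boundary, most singularities are not kinks. For example, $\sqrt{a^2+b^2}$ on $[-1,1]\times[0,1]$ has a kink at the origin. On $[0,1]^2$ it has none, because the origin is now a corner. The function $\sqrt{a^2+b^2}-\sqrt b$ has no kink on either rectangle, because it has no subgradient where $b=0$.

A *subproblem* of (1) is the problem of minimizing $f+\langle c,\cdot\rangle$ over $\mathcal C'$, where $c\in\mathbb R^d$ and $\mathcal C'\subseteq\mathcal C$ is a compact convex set that meets $\operatorname{int}\mathcal C$. Within the affine hull of $\mathcal C'$, it is again a problem of the above form.

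## 3. A Rule for Excluding Kinks

A closed proper convex function is *essentially smooth* if and only if it has at most one subgradient at each point [18, Theorem 26.1]. This class contains the negative Shannon and von Neumann entropies. It also contains every closed convex function that has an open domain and is differentiable on it.

**Proposition 3.1.** *The function $f$ has no kink in each of the following cases.*

1. *It is the restriction to $\mathcal C$ of an essentially smooth function.*
2. *On every open segment in $\mathcal C$, it is either identically $+\infty$, or finite and differentiable.*
3. *It is a sum of two functions as in Section 2 that have no kink.*

*If $f$ has no kink, then neither has the objective of any subproblem.*

The first case covers the Poisson likelihood and closed self-concordant functions. The second covers the quantum relative entropy as a function of both arguments. It also covers the closure of the design criterion $M\mapsto c^\top M^{-1}c$. Neither of these two functions is essentially smooth, and both can be discontinuous at a minimizer.

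## 4. Review of Frank-Wolfe Guarantees

We call step sizes $\tau_t\in(0,1)$ *admissible* if $\tau_t\to0$ and $\sum_t\tau_t=\infty$.

> **Algorithm 1** (The standard Frank-Wolfe algorithm)
>
> Choose $x_0\in\mathcal C$. For $t=0,1,\dots$
>
> 1. take $g_t\in\partial f(x_t)$;
> 2. take $v_t\in\arg\min\{\langle g_t,v\rangle:v\in\mathcal C\}$;
> 3. set $x_{t+1}=(1-\tau_t)x_t+\tau_tv_t$.

A *run* is any infinite sequence generated in this way. If $x_0\in\operatorname{int}\mathcal C$, then all iterates are interior points and the subgradients exist. We write
$$
h_t:=f(x_t)-f^\star,\qquad G_t:=\langle g_t,x_t-v_t\rangle .
$$
By convexity, $0\le h_t\le G_t$.

The classical analyses require a Lipschitz continuous gradient, bounded curvature, or a Hölder continuous gradient [6, 12, 15]. Nesterov [15] also gave a non-smooth example on which the algorithm fails.

For singular objectives, the usual remedy is to modify the algorithm. One can shrink the constraint set [13], compute steps from the Hessian or by a line search [7, 8, 23], or reject steps that increase the objective [5, 22]. Several of these methods allow $\operatorname{dom}f$ to miss part of $\operatorname{int}\mathcal C$, which we do not. Their proofs rely on the modification and do not apply to Algorithm 1.

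In optimal design, Algorithm 1 goes back to Wynn [21]. For regular criteria and admissible steps, Wu and Wynn [20] proved a dichotomy: the criterion values either converge to the optimum or are unbounded. They excluded the second alternative under further conditions, which hold for most trace and determinant criteria. Atwood [2] treated singular optima with monotone methods.

For rates, the closest result is that of Zhao and Freund [23]. They consider a logarithmically homogeneous self-concordant barrier with parameter $\theta$, plus a term of variation $R$ over $\mathcal C$. Their adaptive step size reaches accuracy $\varepsilon$ in $O((\theta+R)^2/\varepsilon)$ iterations after an initial phase. For the Poisson likelihood, $\theta$ is the total photon count.

## 5. Convergence Guarantee

The following is our main result.

**Theorem 5.1.** *Let $f$ and $\mathcal C$ be as in Section 2.*

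1. *Suppose that $f$ has no kink. Then every run of Algorithm 1 with admissible step sizes satisfies*
$$
\operatorname{dist}(x_t,\mathcal X^\star)\to0,\qquad \liminf_{t\to\infty}G_t=0 .
$$
*In particular, $\min_{j\le t}f(x_j)\to f^\star$. If $f|_{\mathcal C}$ is continuous at the points of $\mathcal X^\star$, then $f(x_t)\to f^\star$.*

2. *Suppose that $d\ge2$ and that $\bar x$ is a kink of $f$. Then there are a subproblem on a triangle and a starting point in its relative interior with the following property. Every run with $\tau_t=2/(t+3)$ in which the $v_t$ are vertices converges to $\bar x$, and $\bar x$ does not solve the subproblem.*

*Hence, for $d\ge 2$, all runs with admissible step sizes approach the solution set on all subproblems if and only if $f$ has no kink.*

The conclusion of part 1 cannot be strengthened to convergence of $(x_t)$, even for smooth objectives [4]. Part 2 does not say that the algorithm fails on the original problem, since a run may never meet the kink.

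**Corollary 5.2.** *Let $f$ be the restriction to $\mathcal C$ of a closed convex function $\tilde f$ whose domain is open and contains $\operatorname{int}\mathcal C$, and let $\tilde f$ be differentiable on its domain. Take $x_0\in\mathcal C\cap\operatorname{dom}\tilde f$ and $g_t=\nabla\tilde f(x_t)$. Then $h_t\to0$ for all admissible step sizes. If $\nabla\tilde f$ is locally Lipschitz and $\tau_t=2/(t+3)$, then $h_t=O(1/t)$.*

Thus the $O(1/t)$ rate of [17] holds however fast the objective blows up. The descent test of [5] is not needed for this rate when the domain contains $\operatorname{int}\mathcal C$. Moreover, the unbounded alternative of Wu and Wynn never occurs for a differentiable convex criterion that tends to infinity at singular matrices.

The constant in Corollary 5.2 is not explicit. For an explicit bound, we use the following setting. Let $\mathcal K$ be a closed, pointed convex cone with non-empty interior, and let $f$ be convex and of class $C^3$ on $\operatorname{int}\mathcal K$. For $\beta\ge1$, call $f$ *$\beta$-compatible* if
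$$
|D^3f(x)[h,h,h]|\le\beta\,D^2f(x)[h,h]\quad\text{whenever }x\in\operatorname{int}\mathcal K,\ x\pm h\in\mathcal K .
$$
Up to normalization, this is the compatibility condition of interior-point theory [16]. Unlike self-concordance, it is invariant under positive scaling of $f$.

Let $\mathcal C\subset\mathcal K$ be compact and convex, of any dimension, and let $x_0\in\mathcal C^\circ:=\mathcal C\cap\operatorname{int}\mathcal K$. Put $f^\star:=\inf_{\mathcal C^\circ}f$ and
$$
\kappa(x,v):=\min\{k\ge0:kx-v\in\mathcal K\},\qquad \kappa_0:=\max_{v\in\mathcal C}\kappa(x_0,v)\ge1 .
$$
Let $\nu:=p$ if $\mathcal K$ is the cone of $p\times p$ positive semi-definite matrices, and $\nu:=\dim\mathcal K$ otherwise. Finally, let $S_t:=(t+1)(t+2)/2$.

**Theorem 5.3.** *Suppose that $f$ is $\beta$-compatible and that $\langle\nabla f(x),v-x\rangle\le U$ for all $x\in\mathcal C^\circ$ and $v\in\mathcal C$. Then Algorithm 1 with $g_t=\nabla f(x_t)$ and $\tau_t=2/(t+3)$ satisfies, for every $T\ge1$,*
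$$
h_T\le 11\,U\,\frac{B_T}{T}+17\,(h_0+3U\log B_T)\Big(\frac{B_T}{T}\Big)^2,\qquad B_T:=4\beta\nu\log(\kappa_0S_T).
$$

The bound $U$ is one-sided, so the gradient may be unbounded. If $f$ is bounded on $\mathcal C^\circ$, one can take $U=\sup_{\mathcal C^\circ} f-f^\star$.

We briefly describe the idea behind both theorems. Each iterate is an average of the starting point and all earlier $v_j$. In finite dimension, $v_t$ can therefore only rarely point in a direction that is not yet represented in $x_t$. Most steps are taken along segments that extend *backwards* through $x_t$, and only the behaviour of $f$ along such segments matters.

For Theorem 5.1, we express this through an increasing chain of faces along a limit curve of the iterates. Passing to limit curves is a standard device [3], used for Frank-Wolfe with $C^1$ monotone operators in [11]. Here the new difficulty is that the gradients are unbounded and $f$ may be discontinuous.

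For Theorem 5.3, we show that a truncation of $\kappa(x_t,v_t)$ is about $\nu$ on average. For matrices, this is the determinant argument familiar from [21] and from the elliptical potential lemma [1]. For general cones, we use the characteristic function of the cone [10].

## 6. Applications

### 6.1. Poisson phase retrieval

Consider
$$
f(X)=\operatorname{Tr}(\Psi X)-\sum_{i=1}^ny_i\log\operatorname{Tr}(A_iX),\qquad \mathcal C=\{X\in\mathbb C^{p\times p}:X\succeq0,\ \operatorname{Tr}X\le c\},\tag{2}
$$
where $\Psi\succeq0$, $0\ne A_i\succeq0$, and the $y_i\ge0$ are not all zero. In phase retrieval [17], $A_i=a_ia_i^H$, $\Psi=\sum_iA_i$, and the $y_i$ are photon counts. Define
$$
N:=\sum_iy_i,\qquad W:=N+c\|\Psi\|,
$$
where $\|\cdot\|$ is the spectral norm. The number $W$ is the natural scale of $f$. If $\Psi=nI$ and $c=N/n$, which is the choice of $c$ recommended in [17], then $W=2N$.

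**Theorem 6.1.** *Apply Algorithm 1 to (2) with $X_0=(c/p)I$, $g_t=\nabla f(X_t)$ and $\tau_t=2/(t+3)$.*

1. *There is an absolute constant $c_0$ such that, for all $T\ge1$,*
$$
\frac{h_T}{W}\le\frac{54\,p}{T}+c_0\,\frac{p^2\log^3(2p)}{T^2}.
$$
2. *For all $T\ge p\ge2$, there is a phase retrieval instance with integer counts, $\Psi=nI$ and $c=N/n$, on which*
$$
\frac{\max\{h_T,h_{2T+2}\}}{W}\ge\frac{p}{432\,T}.
$$

The leading term of the iteration complexity is therefore $Wp/\varepsilon$. The corresponding term in [23] is $W^2/\varepsilon$. The gain is of order $W/p$, which is at least the number of photons per unknown.

### 6.2. Quantum relative entropy

Let $D(P\|Q):=\operatorname{Tr}P(\log P-\log Q)$. The following fact is essentially due to Fawzi and Saunderson [9]. We include a short proof in our normalization.

**Proposition 6.2.** *Let $\mathcal A$ and $\mathcal B$ be affine maps that preserve positive semi-definiteness. If $f(X)=D(\mathcal A(X)\|\mathcal B(X))$ is finite for $X\succ0$, then it is $3$-compatible.*

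Let $\rho$ be a $p\times p$ density matrix, and minimize $D(\rho\|X)$ over a compact convex set of density matrices containing $X_0=I/p$. For the set of separable states, the optimal value is the relative entropy of entanglement.

Operator monotonicity of the logarithm gives $f((1-s)X+sV)\le f(X)-\log(1-s)$, so we can take $U=1$. Also $\kappa_0\le p$ and $h_0\le\log p$. By Theorem 5.3, the error is at most $\varepsilon\in(0,1]$ after
$$
O\Big(\frac p\varepsilon\log^{3/2}\frac{2p}{\varepsilon}\Big)
$$
linear minimizations. This bound is uniform over the state and the set, and the minimizer may be singular.

The theorem also applies to the key rate objective in quantum key distribution, for which Frank-Wolfe is used in [19], provided that there is a positive definite feasible point. That objective takes values in $[0,\log m]$, where $m$ is the size of the key alphabet, so $U=\log m$.

## 7. Discussion

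Part 1 of Theorem 5.1 tolerates inexact linear minimization. Its proof is unchanged if $\langle g_t,v_t\rangle$ exceeds the minimum by $o(1)(1+\|g_t\|)$, which is relevant when $v_t$ is computed by the Lanczos method.

Our arguments are finite-dimensional. Theorem 6.1 shows that the linear dependence on $\nu$ in Theorem 5.3 is necessary. We do not know whether the factor $\log T$ can be removed for all compatible objectives, as it can for (2).

## 8. Proofs

### 8.1. Proof of Proposition 3.1

We use the sum rule for subdifferentials, which holds when the relative interiors of the domains meet [18, Theorem 23.8]. Note that if $x\pm h$ belong to a convex set, then every normal vector to that set at $x$ is orthogonal to $h$.

In case 1, let $\tilde f$ be the essentially smooth function. Then $\partial f(x)=\partial\tilde f(x)+N_{\mathcal C}(x)$, where $N_{\mathcal C}(x)$ is the normal cone, and $\partial\tilde f(x)$ has at most one element.

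In case 2, let $g\in\partial f(x)$ and $x\pm h\in\mathcal C$. Then $f(x)<\infty$, so $s\mapsto f(x+sh)$ is differentiable at $0$. Its derivative equals $\langle g,h\rangle$, which therefore does not depend on $g$.

Case 3 follows directly from the sum rule. So does the last claim, since the subdifferential in a subproblem is $\partial f(x)+c+N_{\mathcal C'}(x)$. ∎

### 8.2. Proof of Theorem 5.1, part 1

Let $\Delta$ be the diameter of $\mathcal C$. Put
$$
\lambda_t:=-\log(1-\tau_t),\qquad \sigma_t:=\sum_{j<t}\lambda_j .
$$
Then $\lambda_t\to0$ and $\sigma_t\to\infty$. Let $\tilde v(\sigma):=v_t$ on $[\sigma_t,\sigma_{t+1})$, and let $\tilde x$ solve $\tilde x'=\tilde v-\tilde x$ with $\tilde x(0)=x_0$. This curve lies in $\mathcal C$, is $\Delta$-Lipschitz, and satisfies $\tilde x(\sigma_t)=x_t$.

Let $(x_{t_k})$ be any convergent subsequence. By the Arzelà–Ascoli theorem, we may pass to a further subsequence along which $\tilde x(\sigma_{t_k}+\cdot)$ converges locally uniformly to a $\Delta$-Lipschitz curve $x:\mathbb R\to\mathcal C$. Then $x(0)=\lim_kx_{t_k}$, and for $a<b$,
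$$
e^bx(b)-e^ax(a)=\lim_{k\to\infty}\int_a^be^u\,\tilde v(\sigma_{t_k}+u)\,du .\tag{3}
$$
Where the derivative exists, write $y(s):=x(s)+\dot x(s)$.

**Lemma 8.1.** *Suppose that $f$ has no kink. For almost every $s$, there is a vector $g(s)$ such that*
$$
g(s)\in\partial f(x(s)),\qquad y(s)\in\arg\min_{v\in\mathcal C}\langle g(s),v\rangle,\tag{4}
$$
*and such that $(x(s),g(s))$ is a cluster point of the sequence $(x_t,g_t)$.*

*Proof.* See Section 8.3.

**Lemma 8.2.** *If a Lipschitz curve $x:\mathbb R\to\mathcal C$ satisfies (4) for almost every $s$, then $x(s)\in\mathcal X^\star$ for all $s$, and $\langle g(s),\dot x(s)\rangle=0$ for almost all $s$.*

*Proof.* See Section 8.4.

The two lemmas give $x(0)\in\mathcal X^\star$. Thus every cluster point of $(x_t)$ is optimal, and $\operatorname{dist}(x_t,\mathcal X^\star)\to0$ by compactness. Furthermore, for almost every $s$, the number
$$
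\max_{v\in\mathcal C}\langle g(s),x(s)-v\rangle=-\langle g(s),\dot x(s)\rangle=0
$$
is a cluster point of $(G_t)$. The claims about function values follow. ∎

### 8.3. Proof of Lemma 8.1

For $z\in\mathcal C$, let $F(z)$ be the smallest face of $\mathcal C$ containing $z$. We use three standard facts [18, Section 18]: $z$ lies in the relative interior of $F(z)$; every face $F$ equals $\mathcal C\cap\operatorname{aff}F$; and distinct nested faces have distinct dimensions.

By (3), for $a<b$ we have $x(b)=e^{a-b}x(a)+(1-e^{a-b})z$ with some $z\in\mathcal C$. Hence $x(a)\in F(x(b))$, and so $F(x(a))\subseteq F(x(b))$. It follows that $F(x(\cdot))$ is locally constant outside a set of at most $d$ times.

Fix $s$ outside this set at which $x$ is differentiable, and write $F:=F(x(s))$. Since the curve stays in $F$ near $s$, we have $y(s)\in\operatorname{aff}F$.

For large integers $m$, define the nested compact sets
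$$
\Gamma_m:=\operatorname{cl}\{\tilde v(\sigma_{t_k}+u):k\ge m,\ |u-s|\le1/m\},\qquad\Gamma:=\bigcap_m\Gamma_m .
$$
Take $a=s$ in (3), divide by $e^b-e^s$, and let $b\downarrow s$. This gives $y(s)\in\operatorname{conv}\Gamma_m$ for every $m$. By Carathéodory's theorem and compactness,
$$
y(s)=\sum_i\mu_iw_i,\qquad w_i\in\Gamma,\quad\mu_i>0,\quad\sum_i\mu_i=1,
$$
with finitely many terms. Thus $y(s)\in\mathcal C\cap\operatorname{aff}F=F$. As $F$ is a face, every $w_i$ belongs to $F$. Since $x(s)$ is in the relative interior of $F$, there is $\epsilon>0$ with
$$
x(s)\pm\epsilon\,(w_i-x(s))\in\mathcal C\quad\text{for all }i.\tag{5}
$$

Fix $i$. By the definition of $\Gamma$, and because $\lambda_t\to0$, there are indices $j\to\infty$ along which $v_j\to w_i$ and $x_j\to x(s)$. We claim that $g_j$ is bounded along these indices.

Otherwise, we may assume that $\|g_j\|\to\infty$ and $g_j/\|g_j\|\to\xi$, a unit vector. For $z\in\operatorname{int}\mathcal C$,
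$$
\langle g_j,z-x_j\rangle\le f(z)-f^\star<\infty .
$$
Dividing by $\|g_j\|$ and passing to the limit shows that $x(s)$ maximizes $\langle\xi,\cdot\rangle$ over $\mathcal C$. By (5), so does $w_i$. But the choice of $v_j$ implies that $w_i$ also minimizes $\langle\xi,\cdot\rangle$ over $\mathcal C$. This is impossible, because $\mathcal C$ has interior points. The claim follows.

Let $g^i$ be a cluster point of these $g_j$. The graph of $\partial f$ is closed [18, Theorem 24.4], so $g^i\in\partial f(x(s))$. Also, $w_i$ minimizes $\langle g^i,\cdot\rangle$ over $\mathcal C$.

Since $x(s)$ is not a kink, (5) shows that $g^1-g^i$ is orthogonal to both $w_i-x(s)$ and $w_1-x(s)$. Therefore
$$
\langle g^1,w_i-w_1\rangle=\langle g^i,w_i-w_1\rangle\le0 .
$$
Hence every $w_i$ minimizes $\langle g^1,\cdot\rangle$ over $\mathcal C$, and so does $y(s)$. Take $g(s):=g^1$. ∎

### 8.4. Proof of Lemma 8.2

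Put $\phi(s):=f(x(s))-f^\star$. At this stage we only know that $\phi$ is non-negative, lower semi-continuous, and finite almost everywhere. The main task is to show that it is bounded and cannot jump upwards. Call $s$ *regular* if (4) holds. Since $y(s)\in\mathcal C$ at regular times, the curve is $\Delta$-Lipschitz.

Let $\mathcal C$ contain a ball of radius $r>0$. Partition $\mathcal C$ into $J$ Borel sets of diameter at most $r$, and put $\eta:=r/(6J)$. For $g\ne0$, define
$$
\ell_g(z):=\max_{v\in\mathcal C}\frac{\langle g,v-z\rangle}{\|g\|}.
$$
This function is affine, $1$-Lipschitz and non-negative on $\mathcal C$. It is at least $2r$ at every minimizer of $\langle g,\cdot\rangle$ over $\mathcal C$.

There is $M>0$ such that
$$
g\in\partial f(z),\ \|g\|>M\quad\Longrightarrow\quad\ell_g(z)<\eta .\tag{6}
$$
Indeed, choose a compact set $\mathcal C_0\subset\operatorname{int}\mathcal C$ within distance $\eta/2$ of every point of $\mathcal C$. The subgradient inequality gives $\ell_g(z)\le\eta/2+(\max_{\mathcal C_0}f-f^\star)/\|g\|$.

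Now let $a<b\le a+1$, and suppose that $\|g(s)\|>M$ for all regular $s\in(a,b)$. By the pigeonhole principle, there is a measurable set $E\subset(a,b)$ of regular times, of measure at least $(b-a)/J$, on which $y$ stays in one cell of the partition. Choose $s\in E$ such that $E\cap(a,s)$ has measure at least $(b-a)/(2J)$, and let $\ell:=\ell_{g(s)}$.

We have $\ell(y(s))\ge2r$, so $\ell(y(u))\ge r$ for $u\in E$. Since $\ell$ is affine, the derivative of $e^u\ell(x(u))$ is $e^u\ell(y(u))\ge0$ almost everywhere. Integrating over $(a,s)$ gives
$$
e^{s-a}\ell(x(s))-\ell(x(a))\ge\frac{r(b-a)}{2J}=3\eta(b-a).
$$
Using $e^{s-a}-1\le2(b-a)$ and (6), we obtain
$$
\ell(x(s))-\ell(x(a))\ge\eta(b-a).\tag{7}
$$
We draw two conclusions from this argument.

**(A)** *For all $a<b$, there is $s\in(a,b)$ with $\phi(s)\le\phi(a)+M\Delta(s-a)$.*

We may assume that $b\le a+1$. At regular times, $\phi(s)\le\phi(a)+\langle g(s),x(s)-x(a)\rangle$. If $\|g(s)\|\le M$ for some regular $s\in(a,b)$, we are done. Otherwise, (7) provides a regular $s$ at which this inner product is negative.

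**(B)** *Every open interval of length one contains a time $s$ with $\phi(s)\le M\Delta$.*

For $b=a+1$, inequality (7) contradicts $\ell(x(s))<\eta$ and $\ell(x(a))\ge0$. So some regular $s\in(a,b)$ has $\|g(s)\|\le M$, and then $\phi(s)\le M\Delta$.

The function $q(s):=\phi(s)-M\Delta s$ is non-increasing. To see this, fix $a<b$. By lower semi-continuity, the set $\{s\in[a,b]:q(s)\le q(a)\}$ has a largest element. By (A), this element must be $b$. Together with (B), monotonicity of $q$ gives $\phi\le2M\Delta$ everywhere.

By Lebesgue's theorem on monotone functions, $\phi$ is differentiable almost everywhere and
$$
\phi(b)-\phi(a)\le\int_a^b\phi'(s)\,ds .
$$
Let $s$ be a regular point of differentiability. The function $u\mapsto\phi(u)-\langle g(s),x(u)\rangle$ is minimal at $u=s$. Hence
$$
\phi'(s)=\langle g(s),\dot x(s)\rangle=\min_{v\in\mathcal C}\langle g(s),v-x(s)\rangle\le-\phi(s).\tag{8}
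$$
It follows that $\phi$ is non-increasing and that
$$
(b-a)\phi(b)\le\phi(a)-\phi(b)\le2M\Delta .
$$
Letting $a\to-\infty$ gives $\phi(b)=0$ for every $b$. The second claim follows from (8). ∎

### 8.5. Proof of Theorem 5.1, part 2

Let $\bar x\pm h\in\mathcal C$ and $g^+,g^-\in\partial f(\bar x)$, with $\langle g^+-g^-,h\rangle=2\mu>0$. Choose a vector $e$, not a multiple of $h$, with $\bar x+e\in\operatorname{int}\mathcal C$. Choose $c$ such that
$$
\langle c,h\rangle=-\tfrac12\langle g^++g^-,h\rangle,\qquad\langle c,e\rangle=f(\bar x)-f(\bar x+e)-1,
$$
and define
$$
\varphi(a,b):=f(\bar x+ah+be)+\langle c,ah+be\rangle-f(\bar x).
$$
Then $\varphi(0,0)=0$ and $\varphi(0,1)=-1$. The subgradient inequalities for $g^\pm$ give a constant $K>0$ such that $\varphi(a,b)\ge\mu|a|-Kb$ for $b\ge0$.

Fix $\delta\in(0,1)$ with $7\delta K<\mu$. Let $\mathcal C'$ be the triangle that has, in these coordinates, base vertices $(\pm1,0)$ and apex $(0,\delta)$. Since $\varphi(0,\delta)\le-\delta$, the point $\bar x$ is not optimal on $\mathcal C'$.

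Consider a relative interior point $(a,b)$ of $\mathcal C'$ satisfying
$$
0<b\le7\delta|a| .\tag{9}
$$
Then $\varphi(a,b)>0$. A subgradient $(\gamma_1,\gamma_2)$ of the subproblem at this point is also a subgradient of $\varphi$ on the whole plane. Comparison with $(0,0)$ and $(0,1)$ gives
$$
a\gamma_1+b\gamma_2>0,\qquad a\gamma_1-(1-b)\gamma_2>0 .
$$
Combining these with weights $1-b$ and $b$ yields $a\gamma_1>0$. The algorithm therefore selects either $(-\operatorname{sign}a,0)$ or the apex. It can select the apex only if $\delta\gamma_2\le-|\gamma_1|$. By the first inequality, this requires $b<\delta|a|$.

Start at $(a_0,b_0)=(3/4,\delta/8)$. For $\tau_t=2/(t+3)$, we have
$$
S_{t+1}(1-\tau_t)=S_t,\qquad S_{t+1}\tau_t=t+2 .\tag{10}
$$
Put $u_t:=S_t|a_t|$ and $w_t:=S_tb_t/\delta$. We show by induction that
$$
\frac{t+2}{4}\le u_t\le\frac{3t+4}{4},\qquad 0<w_t\le\frac{7(t+2)}{4}.\tag{11}
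$$
This holds for $t=0$. It implies (9) and $u_t<t+2$.

Suppose that (11) holds before time $t$. Then each step $j<t$ is of one of two kinds:

- a base step, with $u_{j+1}=j+2-u_j$ and $w_{j+1}=w_j$;
- an apex step, which requires $w_j<u_j$, with $u_{j+1}=u_j$ and $w_{j+1}=w_j+j+2$.

After an apex step, $w_{j+1}>u_{j+1}$, so the next step is a base step. Hence at most $(t+1)/2$ of the first $t$ steps are apex steps.

The quantity $u_j-(2j+3)/4$ starts at zero, changes sign at a base step, and decreases by $1/2$ at an apex step. Its absolute value at time $t$ is therefore at most $(t+1)/4$. This gives the bounds on $u_t$.

If there has been no apex step, then $w_t=1/8$. Otherwise, let $j$ be the last one. Then $w_t<u_j+j+2\le(7j+12)/4$. This proves (11).

Since $S_t$ grows quadratically, (11) implies $(a_t,b_t)\to(0,0)$. The final equivalence in the theorem follows from the two parts and Proposition 3.1. ∎

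### 8.6. Proof of Corollary 5.2

The domain of $\tilde f$ is open and convex, and its closure contains $\mathcal C$. Since $\tau_t<1$, the iterates stay in this domain. The function $\tilde f$ is continuous on its domain, which contains the compact set $\mathcal X^\star$. Proposition 3.1 and Theorem 5.1 now give $h_t\to0$.

Under the additional assumption, $\nabla\tilde f$ is $L$-Lipschitz, for some $L$, on a compact convex neighbourhood of $\mathcal X^\star$. By Theorem 5.1, this neighbourhood contains all late iterates. For large $t$, we thus have $h_{t+1}\le(1-\tau_t)h_t+L\Delta^2\tau_t^2/2$. By (10), $S_{t+1}h_{t+1}\le S_th_t+L\Delta^2$. Summing proves the claim. ∎

### 8.7. Proof of Theorem 5.3

All iterates lie in $\mathcal C^\circ$. Write $k_t:=\kappa(x_t,v_t)$ and $\lambda_t:=-\log(1-\tau_t)$. By (10), $\sum_{t<T}\lambda_t=\log S_T$.

**Lemma 8.3.** *We have $\sum_{t<T}\log(1+\tau_tk_t)\le\nu\log(\kappa_0S_T)$.*

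*Proof.* See Section 8.8.

**Lemma 8.4.** *We have $h_{t+1}\le h_t+U\lambda_t$ for all $t$. With $\theta_t:=\min\{1,\beta\tau_t(k_t+2)\}$, we also have, for $t\ge1$,*
$$
h_{t+1}\le h_t-\tau_t(1-\theta_t)G_t+2U\tau_t\theta_t .\tag{12}
$$

*Proof.* See Section 8.9.

Since $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$, we have $\theta_t\le2\beta\log(1+\tau_tk_t)+2\beta\lambda_t$. Lemma 8.3 gives
$$
\sum_{t<T}\theta_t\le B_T .\tag{13}
$$

Write $B:=B_T>4$ and $m:=\lfloor2B\rfloor$. Then $S_m\le3B^2\le B^3$. By the first claim of Lemma 8.4,
$$
h_t\le h_0+3U\log B\quad\text{for all }t\le m .
$$
This proves the theorem when $T\le m$, because then $B/T\ge1/2$.

Let $T>m$. Using $G_t\ge h_t$ and (10) in (12), we obtain
$$
S_{t+1}h_{t+1}\le\Big(1+\frac{2\theta_t}{t+1}\Big)S_th_t+2U(t+2)\theta_t .
$$
By (13), the product of the bracketed factors over $m\le t<T$ is at most $\exp(2B/(m+1))\le e$. Therefore
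$$
S_Th_T\le e\,S_mh_m+2eU(T+1)B .
$$
Divide by $S_T$, and use $S_m/S_T\le6B^2/T^2$, $4e<11$ and $6e<17$. ∎

### 8.8. Proof of Lemma 8.3

We construct a function $\chi:\operatorname{int}\mathcal K\to(0,\infty)$, homogeneous of degree $-\nu$, such that
$$
\chi(x+z)\le\frac{\chi(x)}{1+\kappa(x,z)}\qquad\text{for }x\in\operatorname{int}\mathcal K,\ z\in\mathcal K .\tag{14}
$$
For the positive semi-definite cone, take $\chi=1/\det$. Then (14) holds because $\kappa(X,Z)$ is the largest eigenvalue of $X^{-1/2}ZX^{-1/2}$.

For a general cone, take $\chi(x):=\int_{\mathcal K^*}e^{-\langle\xi,x\rangle}d\xi$, where $\mathcal K^*$ is the dual cone. The point $\kappa(x,z)x-z$ is on the boundary of $\mathcal K$. Hence there is a unit vector $\xi_0\in\mathcal K^*$ with $\langle\xi_0,z\rangle=\kappa(x,z)\langle\xi_0,x\rangle$.

Let $Q$ be the projection of $\mathcal K^*$ onto $\xi_0^\perp$. For $q\in Q$, the line $q+\mathbb R\xi_0$ meets $\mathcal K^*$ in a half-line $\{b(q)+s\xi_0:s\ge0\}$. By Fubini's theorem, for every $x'\in\operatorname{int}\mathcal K$,
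$$
\langle\xi_0,x'\rangle\,\chi(x')=\int_Qe^{-\langle b(q),x'\rangle}\,dq .
$$
Since $b(q)\in\mathcal K^*$, the right-hand side is no larger at $x'=x+z$ than at $x'=x$. This proves (14).

Now $x_{t+1}=(1-\tau_t)\big(x_t+\frac{\tau_t}{1-\tau_t}v_t\big)$, so
$$
\chi(x_{t+1})\le\frac{e^{\nu\lambda_t}\,\chi(x_t)}{1+\tau_tk_t}.
$$
On the other hand, $\kappa_0x_0-x_T\in\mathcal K$, so (14) gives $\chi(x_T)\ge\kappa_0^{-\nu}\chi(x_0)$. Multiplying over $t<T$ completes the proof. ∎

### 8.9. Proof of Lemma 8.4

Let $z_s:=x_t+s(v_t-x_t)$ and $\varphi(s):=f(z_s)$. Then $\varphi'(0)=-G_t$, and for $0\le s<1$,
$$
\varphi'(s)=\frac{\langle\nabla f(z_s),v_t-z_s\rangle}{1-s}\le\frac U{1-s}.
$$
Integrating over $[0,\tau_t]$ proves the first claim.

Put $\epsilon:=1/(k_t+2)$. By the definition of $k_t$, we have $z_{-\epsilon}\in\mathcal K$. Hence $z_{s\pm\epsilon}\in\mathcal K$ for $0\le s\le1/2$. On this interval, compatibility gives $|\varphi'''|\le\alpha\varphi''$, where $\alpha:=\beta(k_t+2)\ge2$.

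Thus $e^{\alpha s}\varphi''(s)$ is non-decreasing on $[0,1/2]$. So is its weighted average $\int_0^s\varphi''(u)\,du\big/\int_0^se^{-\alpha u}\,du$. Since $\int_0^{1/2}\varphi''\le G_t+2U$, we obtain, for $0\le s\le1/2$,
$$
\varphi'(s)+G_t\le(G_t+2U)\frac{1-e^{-\alpha s}}{1-e^{-\alpha/2}}\le(G_t+2U)\min\{1,2\alpha s\}.
$$
For $t\ge1$, we have $\tau_t\le1/2$. Integrating over $[0,\tau_t]$ gives (12). ∎

### 8.10. Proof of Theorem 6.1

**Upper bound.** By rescaling $X$, we may assume that $c=1$. Define
$$
R_t:=\sum_i\frac{y_iA_i}{\operatorname{Tr}(A_iX_t)},
$$
so that $\nabla f(X_t)=\Psi-R_t$ and $\operatorname{Tr}(R_tX_t)=N$. For every $Z\in\mathcal C$, we have $G_t\ge\operatorname{Tr}(R_tZ)-W$. Hence
$$
\|R_t\|\le G_t+W .\tag{15}
$$

We first apply Theorem 5.3. The function $f$ is $2$-compatible, and we can take $\nu=\kappa_0=p$ and $U=W$. Since $X\preceq pX_0$ on $\mathcal C$, we have $h_0\le W(1+\log p)$.

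Put $L:=\log(2p)$. For $T=upL^{3/2}$ with $u\ge1$, we have $B_{2T}=O(p(L+\log u))$. Theorem 5.3 then gives $h_T/W=O((1+\log u)^3/u)$. Hence there is an integer $T_0=O(pL^{3/2})$ such that
$$
h_t\le W,\qquad B_{2t}\le t/2\qquad\text{for all }t\ge T_0 .\tag{16}
$$
For $T\le m:=2T_0$, we have $B_T=O(pL)$, and Theorem 5.3 gives
$$
h_T/W=O(pL/T+p^2L^3/T^2)=O(p^2L^3/T^2).
$$
It remains to treat $T>m$.

Let $t\ge T_0$. Summing (12) over $t\le j<2t$, and using (13) and (16), gives
$$
\sum_j\tau_j(1-\theta_j)G_j\le5W,\qquad\sum_j\tau_j(1-\theta_j)\ge\frac{t-B_{2t}}{t+1}\ge\frac14 .
$$
Therefore
$$
\min_{t\le j<2t}G_j\le20W\qquad\text{for all }t\ge T_0 .\tag{17}
$$

To remove the logarithm from the leading term, we use a second potential,
$$
\Omega_t:=\log\det(I+R_t/W)\ge0 .
$$
It is a matrix analogue of the sum $\sum_iy_i/\operatorname{Tr}(A_iX_t)$ studied in [17]. Fix $t$, and put
$$
r_i:=\frac{\operatorname{Tr}(A_iV_t)}{\operatorname{Tr}(A_iX_t)},\qquad \zeta:=\frac{\tau_t}{1-\tau_t}=\frac2{t+1},\qquad E:=\sum_i\frac{\zeta r_i}{1+\zeta r_i}\cdot\frac{y_iA_i}{\operatorname{Tr}(A_iX_t)} .
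$$
Then $0\preceq E\preceq R_t$ and $R_{t+1}=(R_t-E)/(1-\tau_t)$.

Let $\vartheta_t\in[0,1)$ be the smallest number with $E\preceq\vartheta_t(WI+R_t)$. Then
$$
\det(WI+R_t-E)\le(1-\vartheta_t)\det(WI+R_t).
$$
Since $WI+R_{t+1}\preceq(WI+R_t-E)/(1-\tau_t)$, it follows that
$$
0\le\vartheta_t\le\Omega_t-\Omega_{t+1}+p\lambda_t .\tag{18}
$$
For $t\ge m$, (17) gives an index $j$ with $\lfloor t/2\rfloor\le j\le t$ and $G_j\le20W$. By (15) and (18),
$$
\Omega_t\le\Omega_j+p\log(S_t/S_j)\le p\log22+p\log4\le5p .\tag{19}
$$

Next, let $\varphi(s):=f(X_t+s(V_t-X_t))$. For $0\le s\le\tau_t$, the inequality $(r_i-1)^2\le r_i^2+1$ and (15) give
$$
\varphi'(s)+G_t=\sum_i\frac{y_i\,s\,(r_i-1)^2}{1-s+sr_i}\le\operatorname{Tr}(EV_t)+N\zeta\le\vartheta_t(G_t+2W)+W\zeta .
$$
Integrate over $[0,\tau_t]$, and use $G_t\ge h_t$, $h_t\le W$ and (10). For $t\ge m$, this yields
$$
S_{t+1}h_{t+1}\le S_th_t+3W(t+2)\vartheta_t+3W .
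$$
By (18), (19), summation by parts, and $(t+2)\lambda_t\le3$,
$$
\sum_{t=m}^{T-1}(t+2)\vartheta_t\le(m+1)\Omega_m+\sum_{t=m}^{T-1}\Omega_t+3pT\le8p(T+1).
$$
Hence $S_Th_T\le S_mW+27Wp(T+1)$. Since $S_m=O(p^2L^3)$, dividing by $S_T$ proves part 1.

**Lower bound.** Take $n=p$ and $a_i=\sqrt p\,e_i$, where the $e_i$ are the standard basis vectors. Let $y_i=Nw_i$ for a positive probability vector $w$ to be chosen. Then $\Psi=pI$, $c=N/p$ and $W=2N$.

For $X=c\operatorname{diag}(x)$, where $x$ is a positive probability vector,
$$
\nabla f(X)=p\operatorname{diag}(1-w_i/x_i),\qquad f(X)-f^\star=N\sum_iw_i\,\psi(x_i/w_i),
$$
with $\psi(r):=r-1-\log r\ge0$. If the ratios $w_i/x_i$ are distinct, the largest one exceeds $1$. The linear minimization then has the unique solution $c\,e_ie_i^H$, where $i$ is the index of that ratio.

Let $T':=2T+2$. From $X_0$, only finitely many vectors $x$ can be reached by at most $T'$ such coordinate steps. We can therefore choose a rational $w$ for which the ratios are distinct at all of these vectors, and for which
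$$
\frac1{5T+8}<w_i<\frac1{4T+6}\qquad\text{for }i=2,\dots,p .
$$
Here $w_1>0$ because $T\ge p$. Choose $N$ so that all $y_i$ are integers.

Fix $i\ge2$. If coordinate $i$ is selected at some step $t\in[T,T')$, then (10) gives
$$
x_{T',i}\ge\frac{T+2}{S_{T'}}=\frac1{2T+3}>2w_i .
$$
Otherwise, $x_{T',i}/x_{T,i}=S_T/S_{T'}<1/4$. In both cases, $x_{t,i}/w_i\notin(1/2,2)$ for at least one $t\in\{T,T'\}$. Outside this interval, $\psi>1/6$. Summing over $i$, we conclude that
$$
h_T+h_{T'}\ge\frac{N(p-1)}{6(5T+8)}\ge\frac{Wp}{216\,T}.
$$
This proves part 2. ∎

### 8.11. Proof of Proposition 6.2

The supports of $P=\mathcal A(X)$ and $Q=\mathcal B(X)$ do not depend on $X\succ0$. Thus $f$ is smooth, and we may restrict to the support of $Q$, which contains that of $P$.

Let $\mathsf L_Q$ and $\mathsf R_P$ denote left multiplication by $Q$ and right multiplication by $P$. We use the representation [14]
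$$
D(P\|Q)=\operatorname{Tr}(P-Q)+\int_0^\infty\big\langle P-Q,(\mathsf L_Q+u\mathsf R_P)^{-1}(P-Q)\big\rangle\frac{du}{(1+u)^2}.
$$
It reduces to a scalar integral in the eigenbases of $P$ and $Q$.

Let $X\succ0$ and $X\pm H\succeq0$. Along the line $X+sH$, the operator $\mathsf L_Q+u\mathsf R_P$ is affine in $s$, positive definite at $s=0$, and positive semi-definite at $s=\pm1$. By simultaneous diagonalization, the inner product is a finite sum of terms
$$
\frac{|a+sb|^2}{1+s\lambda}=(\text{affine in }s)+|b-\lambda a|^2\frac{s^2}{1+s\lambda},\qquad|\lambda|\le1 .
$$
Consequently, on $(-1,1)$ the function $\varphi(s):=f(X+sH)$ is an affine function plus $\int s^2(1+s\lambda)^{-1}d\mu(\lambda)$, for a positive measure $\mu$ on $[-1,1]$. This measure is finite because $\varphi(1/2)+\varphi(-1/2)-2\varphi(0)$ is finite. Hence $\varphi''(0)=2\int d\mu\ge0$, and
$$
|\varphi'''(0)|=6\Big|\int\lambda\,d\mu\Big|\le3\varphi''(0).
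$$
This completes the proof. ∎
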